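\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\oyy}{\Omega_{yy}}
\newcommand{\oyx}{\Omega_{yx}}
\newcommand{\ts}{\theta^{*}}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\textnormal{tr}}
\newcommand{\llangle}{\langle\!\langle}
\newcommand{\rrangle}{\rangle\!\rangle}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dS}{\mathbb{S}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\bX}{\bar{X}}
\newcommand{\bY}{\bar{Y}}
\newcommand{\bE}{\bar{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

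\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{The structural priors that keep a partial graphical model convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a partial Gaussian graphical model, a prior on the direct links between predictors and responses is naturally scaled by the precision matrix of the responses. The resulting penalty does not depend on the coordinates of the responses, but it may destroy the convexity of the objective, as the Laplace prior does. We determine all the penalties of this kind that preserve convexity. Every Laplace penalty, grouped or fused, has a canonical majorant among them, which differs from it only at second order. In the grouped case, the estimator is tuned without knowledge of the noise covariance and its squared error is of order $s \ln p/n$, for $n$ observations, $s$ active predictors among $p$ and a fixed number of responses. We also describe the penalties that are convex by themselves, and we find their best possible rate, up to constants, for a standard Gaussian design. With at least two responses, they behave as if there were $\min\{p, s \max(1, \sqrt{n/p})\}$ active predictors. For fixed $s$, their squared error rises to $n^{-2/3}$ when $p$ is of order $n^{1/3}$, and falls back to the usual rate at $p=n$.
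\end{abstract}

\maketitle

\section{Introduction}

The appeal of the partial Gaussian graphical model (PGGM) is that the direct links between predictors and responses can be estimated, together with the noise precision, by convex optimization. Okome Obiang, J\'ez\'equel and Pro\"ia \cite{OJP}, building on Chiquet \textit{et al.} \cite{CMR}, put on these links a generalized Gaussian prior whose scatter is proportional to the noise precision. They show that the objective remains convex when the shape parameter satisfies $\beta \geq 1$. They also point out that this leaves aside the Laplace case $\beta=1/2$, from which they hope to obtain a penalty of Fused-Lasso type. There is no reason to stay within one parametric family, so we ask the general question: \emph{which priors, scaled in this way, keep the objective convex, and how well can they estimate sparse direct links?} We first fix the notation and recall the model.

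\subsection{Notation}

The Euclidean, Frobenius and spectral norms are $\Vert \cdot \Vert$, $\Vert \cdot \Vert_F$ and $\Vert \cdot \Vert_2$, and $\llangle M, N \rrangle = \tr(M^t N)$. The elementwise norms are $\vert \cdot \vert_1$ and $\vert \cdot \vert_\infty$, and $\vert \cdot \vert_1^-$ omits the diagonal. For a matrix $M$ with $p$ rows, $\Vert M \Vert_{2,1}$ is the sum of the norms of the rows, and $M_J$ is obtained by setting to zero the rows outside $J$. We write $\dS_+^d$ and $\dS_{++}^d$ for the positive semi-definite and definite matrices, $\preceq$ for the associated order, $M^+$ for the pseudo-inverse and $(e_i)$ for the canonical basis. Finally, $x \lesssim y$ means $x \leq K y$ for a constant $K$ that depends only on the number $q$ of responses.

\subsection{The partial graphical model and its structural penalties}

Let $X \in \dR^{n \times p}$ contain the predictors and $Y \in \dR^{n \times q}$ the responses, with sample covariances $S_{xx} = X^t X/n$, $S_{yx} = Y^t X/n$ and $S_{yy} = Y^t Y/n$. The PGGM of Sohn and Kim \cite{SK} and Yuan and Zhang \cite{YZ} writes the regression $Y = XB+E$, with noise covariance $R$, in terms of
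\[
\theta = (\oyy, \oyx) = (R^{-1}, -R^{-1} B^t) \in \Theta = \dS_{++}^q \times \dR^{q \times p}.
\]
The entries of $\oyx$ are the direct links. The rescaled negative log-likelihood is the convex function
\begin{equation}
\label{Lik}
\ell_n(\theta) = -\ln\det(\oyy) + \llangle S_{yy}, \oyy \rrangle + 2 \llangle S_{yx}, \oyx \rrangle + u_{S_{xx}}(\theta),
\end{equation}
where $u_L(\theta) = \llangle L, \oyx^t \oyy^{-1} \oyx \rrangle$. We consider objectives of the form
\begin{equation}
\label{Obj}
\ell_n(\theta) + P(\theta) + \lambda \vert \oyy \vert_1^- + \mu \vert \oyx \vert_1, \qquad \lambda, \mu \geq 0.
\end{equation}
The Spring procedure of \cite{CMR} uses $P = \eta\, u_L$ for a structure matrix $L \in \dS_+^p$, and \cite{OJP} uses $P = \eta\, u_L^\beta$. Both penalties satisfy
\begin{equation}
\label{Inv}
P(M \oyy M^t, M \oyx) = P(\oyy, \oyx) \quad \text{for all invertible } M \in \dR^{q \times q}.
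\end{equation}
We call \emph{structural penalty} any function $P : \Theta \to \dR$, independent of the data, that satisfies \eqref{Inv}. It corresponds to a possibly improper prior under which $\oyy^{-1/2} \oyx$ has a fixed distribution, invariant under left multiplication by orthogonal matrices. As in \cite{CMR,OJP}, the normalizing factor of the prior is left out. For $\lambda=\mu=0$, the estimator is then equivariant under all invertible linear changes of the responses, in particular under changes of units. We say that $P$ is \emph{admissible} if $\ell_n+P$ is convex for every dataset. In that case \eqref{Obj} is convex too.

To our knowledge, the earlier literature provides only examples. For $q=1$, the scaled Laplace prior of Park and Casella \cite{PC} and St\"adler \textit{et al.} \cite{SBG} gives a convex problem after a change of variables, but in the new variables $\vert \oyx \vert_1$ is no longer convex. Still for $q=1$, the organic Lasso of Yu and Bien \cite{YB} uses the convex structural penalty $\vert \oyx \vert_1^2/\oyy$. In the full graphical model, the scale-invariant penalty of Carter \textit{et al.} \cite{CRS} gives up joint convexity. The error bounds of \cite{YZ,OJP} rely on the two $\ell_1$ terms, which are not invariant, and their tuning depends on the unknown covariances. The convex formulations of Molstad \cite{Mol} and Zhao and Feng \cite{ZF} do not use invariant penalties either. Suprema of quadratic penalties, without a noise parameter, are the variational Gram functions of Jalali \textit{et al.} \cite{JFX}. Lastly, lower bounds over whole classes of penalties are given by Zhang \textit{et al.} \cite{ZWJ} for adversarial designs and by Celentano and Montanari \cite{CM} in the proportional regime. The obstruction found below is different: it comes from \eqref{Inv}, and it changes the exponent of the rate for a standard Gaussian design with $p \ll n$.

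\subsection{Organization of the paper}

The paper has three goals:
\begin{enumerate}
\item Describe all admissible penalties and, among them, those that are themselves convex.
\item Construct an admissible version of the Laplace prior and bound its estimation error.
\item Find the best rate attainable with a convex structural penalty.
\end{enumerate}
Section \ref{SecAdm} contains the descriptions and Section \ref{SecGua} the statistical results. Section \ref{SecCon} concludes, and all proofs are in Section \ref{SecPro}. The Appendix records the order in which the constants are chosen.

\section{Admissible priors on the direct links}
\label{SecAdm}

A function $f : \dR^{q \times p} \to \dR$ is called \emph{invariant} if $f(O\Psi) = f(\Psi)$ for all orthogonal $O$. For such a function, define
\begin{equation}
\label{Sharp}
f^\sharp(\theta) = \sup_{V \in \dS_{++}^q} \Big\{ f(V^{1/2} \oyx) - \big[ \tr(V \oyy) - \ln\det(V \oyy) - q \big] \Big\}.
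\end{equation}
The bracket is the Stein divergence between $V$ and $\oyy^{-1}$. The choice $V = \oyy^{-1}$ returns the penalty $f(\oyy^{-1/2} \oyx)$ that one would write first. The transform lets the scale of the prior move away from the noise covariance, at a price.

\begin{thm}
\label{ThmAdm}
For a structural penalty $P$, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $P$ is admissible.
\item $-\ln\det(\oyy) + P(\theta)$ is convex on $\Theta$.
\item $P = f^\sharp$ for some convex invariant function $f$.
\end{enumerate}
Moreover, if $f$ is convex and invariant and $f^\sharp$ is finite, then $f^\sharp$ is a structural penalty.
\end{thm}
\begin{proof}
See Section \ref{SecProConv}.
\end{proof}

Priors of Laplace type correspond to invariant seminorms. Writing $\psi_j$ for the columns of $\Psi$, the main examples are
\begin{equation}
\label{Examples}
\eta \sqrt{\tr(\Psi L \Psi^t)}, \qquad 2\nu \sum_{j=1}^p \Vert \psi_j \Vert \qquad \text{and} \qquad 2\nu \sum_{j=2}^{p} \Vert \psi_j - \psi_{j-1} \Vert.
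\end{equation}
The first one is the case $\beta=1/2$ of \cite{OJP}, the second one selects predictors, and the third one fuses consecutive predictors.

\begin{prop}
\label{PropLap}
Let $f \neq 0$ be an invariant seminorm and $P_f(\theta) = f(\oyy^{-1/2} \oyx)$. Then $P_f$ is not admissible, $f^\sharp$ is admissible, and
\[
P_f \leq f^\sharp \leq P_f + P_f^2/4.
\]
Furthermore, $f^\sharp$ is the smallest admissible penalty that dominates $P_f$ and vanishes when $\oyx=0$.
\end{prop}
\begin{proof}
See Section \ref{SecProConv}.
\end{proof}

We call $f^\sharp$ the \emph{corrected Laplace penalty}. It takes advantage of the curvature of $-\ln\det(\oyy)$. By contrast, the penalties of \cite{CMR,YB}, and those of \cite{OJP} for $\beta \geq 1$, are convex on their own. The next result shows that this stronger property never leads beyond envelopes of Spring penalties.

\begin{thm}
\label{ThmCvx}
For a structural penalty $P$, the following are equivalent.
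\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\eta P$ is admissible for all $\eta>0$.
\item $P$ is convex.
\item $P = \sup_{L \in \dS_+^p} \{ u_L - c(L) \}$ for some function $c : \dS_+^p \to \dR \cup \{+\infty\}$.
\end{enumerate}
In that case, every minimizer of \eqref{Obj} also minimizes the same objective with $P$ replaced by $u_L$, for some data-dependent $L \in \dS_+^p$ of rank at most $q$.
\end{thm}
\begin{proof}
See Section \ref{SecProConv}.
\end{proof}

\begin{rem}[Fixed design]
By \eqref{Lik}, $\ell_n+P$ is convex for one given design $X$ if and only if $P + u_{S_{xx}}$ is admissible. So Theorem \ref{ThmAdm} also settles the question for a fixed design.
\end{rem}

\section{Theoretical guarantees}
\label{SecGua}

To see what the prior achieves by itself, we set $\lambda=\mu=0$. The data are $Y = XB^*+E$, where the rows of $E$ are independent with distribution $\cN(0,R^*)$, and independent of $X$. The true parameter is $\ts$, and $S_{ee} = E^t E/n$. An estimator $\wh\theta$ defines $\wh B$ and $\wh R$.

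\subsection{The corrected Laplace prior}

Let $f_\nu$ be the second seminorm in \eqref{Examples}. Consider a fixed design and a set $J$ of $s$ predictors outside which the rows $b_j^*$ of $B^*$ vanish, or equivalently the columns of $\oyx^*$. We assume the restricted eigenvalue condition
\begin{equation}
\label{H1}\tag{H$_1$}
\Vert X \Psi \Vert_F \geq \phi \sqrt{n}\, \Vert \Psi \Vert_F \quad \text{for all } \Psi \in \dR^{p \times q} \text{ with } \Vert \Psi_{J^c} \Vert_{2,1} \leq 3 \Vert \Psi_J \Vert_{2,1},
\end{equation}
for some $\phi>0$. Let $\sigma_X^2$ be the largest diagonal entry of $S_{xx}$.

\begin{thm}
\label{ThmLap}
Fix $0<\alpha<1$. Assume \eqref{H1}, $n \geq 400\, q$,
\[
\nu \geq \frac{4 \sigma_X \big( \sqrt{q} + \sqrt{2 \ln(p/\alpha)} \big)}{\sqrt{n}} \qquad \text{and} \qquad \tau := \nu \sum_{j \in J} \Vert (R^*)^{-1/2} b_j^* \Vert \leq \frac{1}{50}.
\]
Then, with probability at least $1-\alpha-2\de^{-n/800}$, the convex function $\ell_n + f_\nu^\sharp$ attains its minimum, and every minimizer satisfies
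\[
\Vert (\wh B - B^*) (R^*)^{-1/2} \Vert_F \leq \frac{4 \nu \sqrt{s}}{\phi^2} \qquad \text{and} \qquad \Vert (R^*)^{-1/2} (\wh R - S_{ee}) (R^*)^{-1/2} \Vert_F \leq 5\tau.
\]
\end{thm}
\begin{proof}
See Section \ref{SecProLap}.
\end{proof}

\begin{rem}[Tuning and conditioning]
The smallest allowed $\nu$ is known to the statistician. It gives a squared error of order $s(q+\ln p)/n$, which is the rate of the Group-Lasso applied to responses whitened with the true $R^*$ (see \cite{LPGT}). Unlike in \cite{YZ,OJP}, no eigenvalue of $R^*$ enters the constants. The condition on $\tau$ bounds the size of the whitened signal by a multiple of $1/\nu$.
\end{rem}

\subsection{The exact rate of convex structural penalties}

We now take a design with independent $\cN(0,1)$ entries, as in the simulations of \cite{OJP}, and a true parameter in
\[
\cT_s = \big\{ \ts :\ \oyy^* = I_q,\ \Vert \oyx^* \Vert_F \leq 1,\ \oyx^* \text{ has at most $s$ non-zero columns} \big\}.
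\]
For an equivariant estimator, $\oyy^* = I_q$ is only a normalization. We assume that
\begin{equation}
\label{H2}\tag{H$_2$}
q \geq 2, \qquad 1 \leq s \leq p \qquad \text{and} \qquad s \ln(\de p/s) \leq a_2\, n,
\end{equation}
where $a_2>0$ is a small constant depending only on $q$. The rate is expressed through an inflated sparsity $s_*$,
\begin{equation}
\label{Rate}
s_* = \min\Big\{ p,\ s \max\big( 1, \sqrt{n/p} \big) \Big\} \qquad \text{and} \qquad \eps^2 = \frac{s_* \ln(\de p/s_*)}{n}.
\end{equation}
The penalty that attains it is $P_0 = 0$ if $s_* > a_1 p$, for another small constant $a_1$ depending only on $q$. Otherwise, it is the value of a semi-definite program,
\begin{equation}
\label{PZero}
P_0 = \max_{L \in \cL} u_L \qquad \text{with} \qquad \cL = \{ L :\ 0 \preceq L \preceq t I_p,\ L_{jj} \leq \kappa \text{ for all } j \},
\end{equation}
where $\kappa = 8q\eps/s$, $t = \eps^{-1} \sqrt{\xi p/n}$ and $\xi = \max(1,p/n)$.

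\begin{thm}
\label{ThmRate}
There are constants $K_1, K_2>0$, depending only on $q$, such that the following holds under \eqref{H2}.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $P$ be any convex structural penalty, $\wh\eta \geq 0$ any measurable function of the data, and $\wh\theta$ a measurable minimizer of $\ell_n + \wh\eta P$, the error being infinite if there is none. Then, for some $\ts \in \cT_s$,
\[
\dP\big( \Vert \wh\theta - \ts \Vert_F > K_1 \eps \big) \geq 1/4.
\]
\item For all $\ts \in \cT_s$, with probability at least $0.9$, $\ell_n+P_0$ attains its minimum and every minimizer satisfies $\Vert \wh\theta - \ts \Vert_F \leq K_2\, \eps$.
\item Assume also that $s \ln(\de p) \leq a_2 n$, and let $\nu = 6 (\sqrt{q} + \sqrt{2\ln(100p)})/\sqrt{n}$. Then \textnormal{(ii)} holds for $\ell_n + f_\nu^\sharp$, with $\eps$ replaced by $\sqrt{s \ln(\de p)/n}$.
\end{enumerate}
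\end{thm}
\begin{proof}
See Section \ref{SecProLow} for (i), Section \ref{SecProUp} for (ii) and Section \ref{SecProLap} for (iii).
\end{proof}

\begin{rem}[Three regimes]
For one active predictor, the orders of the squared errors are as follows.
\[
\begin{array}{l|ccc}
 & p \leq n^{1/3} & n^{1/3} \leq p \leq n & p \geq n \\ \hline
\text{best convex structural penalty} & p/n & \ln(\de p^3/n)/\sqrt{np} & \ln(\de p)/n \\
\text{corrected Laplace (upper bound)} & \ln(\de p)/n & \ln(\de p)/n & \ln(\de p)/n
\end{array}
\]
In the first regime, no convex structural penalty improves on the rate of least squares, even with cross-validation. In the second one, adding irrelevant predictors \emph{improves} the best achievable rate. In the third one, convexity of the penalty costs only a constant factor.
\end{rem}

\begin{rem}[Interpretation]
By Theorem \ref{ThmCvx}, a convex structural penalty yields $(S_{xx}+L) \wh B = S_{yx}^t$ for some $L$. So it never sets to zero the coefficients of a response that is pure noise, and some noise has to be fitted. The penalty \eqref{PZero} combines a sparse and a dense component, an idea close to the lava estimator of Chernozhukov \textit{et al.} \cite{CHL}. The dense component absorbs the noise that must be fitted, and does so more cheaply when $p$ is large.
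\end{rem}

\begin{rem}[Scope of the lower bound]
For $p \leq n$, the proof only uses signals that coincide up to the signs and the order of the predictors. Knowing the size of the signal is therefore of no help. The second response is essential, since for $q=1$ the organic Lasso with a data-driven $\wh\eta$ reproduces every non-zero Lasso solution.
\end{rem}

\section{Conclusion}
\label{SecCon}

A scaled prior can keep the PGGM convex in two ways. Its penalty may be convex, as in \cite{CMR,OJP}. It is then an envelope of Spring penalties, and its best rate is \eqref{Rate}. It may also rely on the curvature of the log-determinant. This gives the larger class \eqref{Sharp}, which contains grouped and fused Laplace priors up to a second-order correction, and which reaches the usual sparse rate. Two limitations remain. First, the sharp rate is proved for a standard Gaussian design, with constants depending on $q$. Second, the invariance \eqref{Inv} is suited to selecting whole columns of $\oyx$, not single entries. The $\ell_1$ terms of \eqref{Obj} can be added for that purpose without losing convexity, but our error bounds do not cover this combination.

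\section{Technical proofs}
\label{SecPro}

We write $\theta = (A,C)$ instead of $(\oyy,\oyx)$, and $\bX, \bY, \bE$ for $X, Y, E$ divided by $\sqrt{n}$. Let $Z = \bX^t \bE$. To a point $\theta$ we attach
\begin{gather*}
R = A^{-1}, \qquad B = -C^t A^{-1}, \qquad \Delta = B-B^*, \\
W = \bY - \bX B = \bE - \bX\Delta, \qquad \Gamma = \bX^t W = Z - S_{xx}\Delta.
\end{gather*}
Primes refer to a second point $\theta'$. With this notation,
\[
\ell_n(\theta) = -\ln\det A + \tr(A W^t W) \qquad \text{and} \qquad u_L(\theta) = \tr(A B^t L B).
\]

\subsection{Preliminary lemmas}

\begin{lem}
\label{LemCalc}
For $L \in \dS_+^p$, the function $u_L$ is convex and
\[
\nabla u_L(\theta) = (-B^t L B,\ -2 B^t L), \qquad \nabla \ell_n(\theta) = (S_{yy} - B^t S_{xx} B - R,\ 2\Gamma^t).
\]
The remainder $D(\theta',\theta) = \ell_n(\theta') - \ell_n(\theta) - \llangle \nabla\ell_n(\theta), \theta'-\theta \rrangle$ equals
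\begin{equation}
\label{Breg}
D(\theta',\theta) = \tr(RA') - \ln\det(RA') - q + \Vert \bX (B'-B) (A')^{1/2} \Vert_F^2.
\end{equation}
If $\nabla\ell_n(\theta) + \nabla u_L(\theta) = 0$, then
\begin{equation}
\label{Spring}
\Gamma = LB \qquad \text{and} \qquad W^t W \preceq R = \bY^t W \preceq S_{yy}.
\end{equation}
\end{lem}
\begin{proof}
The gradients follow by differentiation. They give
\[
u_L(\theta') - u_L(\theta) - \llangle \nabla u_L(\theta), \theta'-\theta \rrangle = \tr\big( A' (B'-B)^t L (B'-B) \big) \geq 0,
\]
which proves the convexity and \eqref{Breg}. At a stationary point, $\Gamma = LB$ and $R = S_{yy} - B^t (S_{xx}+L) B \preceq S_{yy}$. Since $(S_{xx}+L)B = S_{yx}^t$, we get $R = \bY^t W = W^t W + B^t L B$.
\end{proof}

\begin{lem}
\label{LemExist}
Assume that $S_{yy}$ is invertible, that $P$ is continuous and that $P(\theta) \geq a \Vert A^{-1/2} C \Vert_F - a'$ for some $a>0$ and $a' \in \dR$. Then $\ell_n+P$ attains its minimum.
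\end{lem}
\begin{proof}
With $T = A^{1/2}$ and $\Phi = BT$,
\[
\ell_n + P \geq -2\ln\det T + 2\Vert \bY T - \bX\Phi \Vert_F + a \Vert \Phi \Vert_F - 1 - a'.
\]
The second and third terms together define a norm of $(T,\Phi)$. Thus, on a sublevel set, $(T,\Phi)$ is bounded and $\det T$ is bounded away from zero. The sublevel sets are therefore compact.
\end{proof}

\begin{lem}
\label{LemGauss}
Let $X$ have independent $\cN(0,1)$ entries, let $\ts \in \cT_s$, and let $J$ be a set of size $s$ containing the active predictors. There is an event $\cG$ of probability at least $0.99$ on which
\begin{gather*}
\Vert \bX \Vert_2 \lesssim \sqrt{\xi}, \qquad \Vert Z \Vert_F \lesssim \sqrt{p/n}, \qquad \Vert Z_J \Vert_F \lesssim \sqrt{s/n}, \\
\vert \llangle B^*, Z \rrangle \vert + \Vert S_{ee} - I_q \Vert_F \lesssim n^{-1/2}.
\end{gather*}
There is also an absolute constant $0<a_0<1$ such that, if $1 \leq k \leq p$ and $k\ln(\de p/k) \leq a_0 n$, then with probability at least $0.99$,
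\begin{equation}
\label{RIP}
\tfrac12 \Vert v \Vert \leq \Vert \bX v \Vert \leq \tfrac32 \Vert v \Vert \quad \text{for all $v$ with at most $k$ non-zero entries.}
\end{equation}
Under \eqref{RIP}, every matrix or vector $\Psi$ with $p$ rows satisfies
\begin{equation}
\label{NSP}
\Vert \Psi \Vert_F \leq 2 \Vert \bX \Psi \Vert_F + 4 k^{-1/2} \Vert \Psi \Vert_{2,1}.
\end{equation}
\end{lem}
\begin{proof}
The first statement is Markov's inequality. Indeed, $\dE \Vert \bX \Vert_2 \leq 1+\sqrt{p/n}$ (Thm. 5.32 of \cite{Ver}), and the other four quantities have second moments $pq/n$, $sq/n$, $\Vert B^* \Vert_F^2/n$ and $q(q+1)/n$. The second one is the restricted isometry property (Thm. 9.2 of \cite{FR}). For \eqref{NSP}, sort the rows of $\Psi$ by decreasing norm and split them into blocks $\Psi^{(0)}, \Psi^{(1)}, \ldots$ of $k$ rows. Then $\sum_{i \geq 1} \Vert \Psi^{(i)} \Vert_F \leq k^{-1/2} \Vert \Psi \Vert_{2,1}$. Applying \eqref{RIP} column by column gives $\Vert \Psi^{(0)} \Vert_F \leq 2\Vert \bX\Psi \Vert_F + 3 \sum_{i \geq 1} \Vert \Psi^{(i)} \Vert_F$.
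\end{proof}

\subsection{Convexity of the objective}
\label{SecProConv}

For a structural penalty $P$, let $\cP(A,C) = -\ln\det A + P(A,C)$.

\subsubsection*{Proof of Theorem \ref{ThmAdm}}
The difference $\ell_n+P-\cP$ is convex, and it vanishes for $X=0$ and $Y=0$. Hence (a) and (b) are equivalent. If $P=f^\sharp$ with $f$ convex, then
\begin{equation}
\label{SupV}
\cP(A,C) = \sup_{V \in \dS_{++}^q} \big\{ f(V^{1/2} C) - \tr(VA) + \ln\det V + q \big\}
\end{equation}
is a supremum of convex functions, so (c) implies (b). For the last assertion, substitute $V' = M^t V M$ in \eqref{Sharp} and note that $V^{1/2} M = O (V')^{1/2}$ with $O$ orthogonal.

Now assume (b), and define
\[
f(\Psi) = \inf_{A \in \dS_{++}^q} \{ \cP(A,\Psi) + \tr A - q \}.
\]
By \eqref{Inv} with $M=-I_q$, the convex function $\cP(A,\cdot)$ is even. Thus $\cP(A,\Psi) \geq \cP(A,0) = -\ln\det A + P(I_q,0)$, and $f$ is finite. It is convex as a partial infimum of a convex function, and it is invariant by \eqref{Inv}. Using \eqref{Inv} with $M=V^{1/2}$,
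\begin{align}
f(V^{1/2} C) &= \inf_{A'} \{ \cP(A',C) + \tr(VA') \} - \ln\det V - q \nonumber \\
&\leq P(A,C) + \tr(VA) - \ln\det(VA) - q. \label{Young}
\end{align}
Hence $f^\sharp \leq P$. For the converse, fix $(A,C)$ and let the symmetric matrix $-V$ be a subgradient of $\cP(\cdot,C)$ at $A$. For $h \neq 0$ and $r>0$,
\[
\cP(A,C) - r\, h^t V h \leq \cP(A+rhh^t, C) = -\ln\det(A+rhh^t) + P\big( I_q, (A+rhh^t)^{-1/2} C \big).
\]
The last term stays bounded as $r \to \infty$, because $P(I_q,\cdot)$ is continuous and its argument is bounded. The right-hand side therefore tends to $-\infty$, which forces $h^t V h>0$. So $V \in \dS_{++}^q$. For this $V$, the infimum in \eqref{Young} is attained at $A'=A$, and $f^\sharp = P$. \hfill\qedsymbol

\subsubsection*{Proof of Proposition \ref{PropLap}}
For the two bounds we may assume $A=I_q$. The choice $V=I_q$ gives $f^\sharp \geq P_f$. Let $\sigma$ be the largest eigenvalue of $V^{1/2}$. Every contraction is a convex combination of orthogonal matrices, so $f(V^{1/2} C) \leq \sigma f(C)$. Since $x^2 - 2\ln x - 1 \geq (x-1)^2$, the bracket in \eqref{Sharp} is at least $(\sigma-1)^2$. Thus
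\[
f^\sharp \leq \sup_{\sigma} \{ \sigma P_f - (\sigma-1)^2 \} = P_f + P_f^2/4.
\]
In particular $f^\sharp$ is finite and vanishes at $C=0$. It is admissible by Theorem \ref{ThmAdm}.

Let $P \geq P_f$ be admissible with $P(I_q,0)=0$, and put $A_h = I_q + h(A-I_q)$ for $0<h \leq 1$. By convexity,
\[
\cP(A,C) \geq h^{-1} \cP(A_h, hC) \geq -h^{-1} \ln\det A_h + f(A_h^{-1/2} C).
\]
Letting $h \to 0$ gives $\cP(A,C) \geq q - \tr A + f(C)$. Applied at $(V^{1/2} A V^{1/2}, V^{1/2} C)$ for all $V$, this reads $P \geq f^\sharp$. Finally, the choice $V = \sigma^2 A^{-1}$ gives $f^\sharp \geq \sigma P_f - q(\sigma^2 - 2\ln\sigma - 1)$. Wherever $P_f>0$, this exceeds $P_f$ for $\sigma$ slightly larger than 1. So $P_f$ cannot be admissible. \hfill\qedsymbol

\medskip

Theorem \ref{ThmCvx} rests on the fact that a supporting hyperplane of a structural penalty can be upgraded to a supporting Spring penalty.

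\begin{lem}
\label{LemSupp}
Let $P$ be a convex structural penalty and let $g$ be a subgradient of $P$ at $\theta$. There exists $L \in \dS_+^p$, of rank at most $q$, such that $g = \nabla u_L(\theta)$ and
\[
P(\theta') - P(\theta) \geq u_L(\theta') - u_L(\theta) \quad \text{for all } \theta' \in \Theta.
\]
\end{lem}
\begin{proof}
The maps in \eqref{Inv} are linear and preserve $P$ and all the $u_L$. So we may take $\theta = (I_q,C)$, and it is enough to consider $\theta' = (I_q,C')$. Write $g = (-N, 2H)$ with $N$ symmetric. For invertible $T$, we have $P(\theta') = P(TT^t, TC')$. The subgradient inequality gives
\begin{equation}
\label{SubT}
P(\theta') - P(\theta) \geq 2\llangle H (C')^t, T \rrangle - \tr(T^t N T) + \tr N - 2\llangle H, C \rrangle,
\end{equation}
and this extends to all $T \in \dR^{q \times q}$ by continuity.

For $C'=C$, the right-hand side is a non-positive quadratic function of $T$ that vanishes at $T=I_q$. Hence $N \succeq 0$ and $HC^t = N$. For any $C'$, the right-hand side is bounded above in $T$, so the range of $H(C')^t$ lies in that of $N$. As $C'$ is arbitrary, $NN^+H = H$.

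Let $L = H^t N^+ H$. Then $CL = H$ and $CLC^t = N$, which means that $g = \nabla u_L(\theta)$ and $u_L(\theta) = \tr N$. With $T = N^+ H (C')^t$, the right-hand side of \eqref{SubT} becomes $\tr(C' L (C')^t) - \tr N$, as required.
\end{proof}

\subsubsection*{Proof of Theorem \ref{ThmCvx}}
Under (a), $P - \eta^{-1}\ln\det A$ is convex for all $\eta>0$, and (b) follows as $\eta \to \infty$. The implications from (c) to (b) and from (b) to (a) are clear. Under (b), let $c(L) = \sup_\Theta (u_L-P)$. Then $P \geq u_L-c(L)$ for all $L$. Since $P$ has a subgradient at each point, Lemma \ref{LemSupp} provides at each point an $L$ achieving equality, which proves (c). For the last assertion, write the optimality condition of \eqref{Obj} with the sum rule for subdifferentials, and apply Lemma \ref{LemSupp} to the subgradient of $P$ that appears in it. \hfill\qedsymbol

\subsection{The corrected Laplace prior}
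\label{SecProLap}

\subsubsection*{Proof of Theorem \ref{ThmLap}}
By equivariance, assume $R^*=I_q$. Denote the rows of $B, \Delta, \Gamma, Z$ by $b_j, \delta_j, \gamma_j, z_j$, seen as column vectors. Since $z_j \sim \cN(0, (S_{xx})_{jj} I_q/n)$, Gaussian concentration gives $\max_j \Vert z_j \Vert \leq \nu/4$ with probability at least $1-\alpha$. By Cor. 5.35 of \cite{Ver}, the singular values of $\bE$ lie in $[0.9,1.1]$ with probability at least $1-2\de^{-n/800}$, and then $\Vert S_{ee}-I_q \Vert_2 \leq 1/4$. We work on these two events. A minimizer exists almost surely by Lemma \ref{LemExist}. Let $\theta$ be one of them.

\smallskip
\noindent\textit{Step 1: optimality conditions.} Consider the convex set
\[
\cD = \big\{ (V',\Gamma') \in \dS_{++}^q \times \dR^{p \times q} :\ \gamma'_j (\gamma'_j)^t \preceq \nu^2 V' \text{ for all } j \big\}.
\]
For $f=f_\nu$, formula \eqref{SupV} reads
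\begin{equation}
\label{Dual}
\cP(A,C) = \sup_{(V',\Gamma') \in \cD} \big\{ \ln\det V' + q - \tr(AV') + 2\,\tr(AB^t\Gamma') \big\}.
\end{equation}
Since $AB^t=-C$, this expresses $\cP$ as the conjugate of a closed convex function. Its subgradients are therefore the pairs $(-V', -2(\Gamma')^t)$ given by the maximizers (Thm. 23.5 of \cite{Roc}). The rest of the objective has gradient $(V, 2\Gamma^t)$, where
\[
V = S_{yy} - B^t S_{xx} B = W^t W + B^t\Gamma + \Gamma^t B.
\]
So $(V,\Gamma)$ belongs to $\cD$ and is a maximizer in \eqref{Dual}.

Adding a positive semi-definite matrix to $V$ preserves $\cD$, so $V^{-1} \preceq A$. The map $(V,\Gamma) \mapsto (M^t V M, \Gamma M)$ also preserves $\cD$, and differentiation at $M=I_q$ gives $B^t\Gamma = V-R$. It follows that $2R = V+W^tW$, whence
\begin{equation}
\label{VR}
R \preceq V \preceq 2R \qquad \text{and} \qquad R = W^t W + B^t\Gamma = \bY^t W = S_{ee} - Z^t\Delta + (B^*)^t\Gamma.
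\end{equation}
Finally, let $\vert x \vert_\star = \Vert V^{1/2} A x \Vert$. Feasibility and maximality with respect to $\Gamma'$ give
\begin{equation}
\label{Sub}
\vert x^t A \gamma_j \vert \leq \nu \vert x \vert_\star \ \text{ for all } x \in \dR^q, \qquad \text{and} \qquad b_j^t A \gamma_j = \nu \vert b_j \vert_\star.
\end{equation}

\smallskip
\noindent\textit{Step 2: the spectrum of $V$.} Let $V_0 = S_{yy} - (B^*)^t S_{xx} B^* = S_{ee} + (B^*)^t Z + Z^t B^*$. Then $V_0 \succeq (3/4-\tau/2) I_q \succeq 0.74\, I_q$, so $(V_0,Z) \in \cD$. The derivative of the function maximized in \eqref{Dual}, at $(V,\Gamma)$ and towards $(V_0,Z)$, is non-positive:
\[
0 \geq \tr\big( (V^{-1}-A)(V_0-V) \big) + 2\,\tr(AB^t S_{xx}\Delta) = \tr(V^{-1}V_0) - q + \tr(A\Delta^t S_{xx}\Delta).
\]
Hence $\tr(V^{-1}V_0) \leq q$. On the other hand, expanding $V$ around $B^*$ gives
\[
V + \Delta^t S_{xx}\Delta = S_{ee} + (B^*)^t\Gamma + \Gamma^t B^* = V_0 + (B^*)^t(\Gamma-Z) + (\Gamma-Z)^t B^*.
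\]
As $\Vert \gamma_j \Vert \leq \nu \Vert V \Vert_2^{1/2}$, the first equality yields $\Vert V \Vert_2 \leq 5/4 + 2\tau \Vert V \Vert_2^{1/2}$, so $\Vert V \Vert_2^{1/2} \leq 1.2$. The second one then yields $\tr(V_0^{-1}V) \leq q + 2 (1.2+0.25)\tau/0.74 \leq q+4\tau$. The eigenvalues $x_i$ of $V_0^{-1}V$ thus satisfy
\[
\sum_{i=1}^q (x_i + x_i^{-1} - 2) \leq 4\tau < 1/12,
\]
which forces $x_i > 3/4$. Therefore $\frac12 I_q \preceq V \preceq \frac32 I_q$ and, by \eqref{VR},
\begin{equation}
\label{AVA}
\tfrac23 I_q \preceq A \preceq AVA \preceq 2A \preceq 8 I_q.
\end{equation}

\smallskip
\noindent\textit{Step 3: the error.} We can now run the usual Group-Lasso argument (see \textit{e.g.} \cite{LPGT}) in the norm $\vert \cdot \vert_\star$. Let $\Psi = \Delta A V^{1/2}$, whose rows have norms $\vert \delta_j \vert_\star$. Step 2 gives $\vert x^t A z_j \vert \leq \frac{\nu}{2} \vert x \vert_\star$. By \eqref{AVA} and \eqref{Sub},
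\[
\Vert \bX\Psi \Vert_F^2 \leq 2\,\tr(A\Delta^t S_{xx}\Delta) = 2\sum_{j=1}^p \delta_j^t A (z_j-\gamma_j) \leq 3\nu \Vert \Psi_J \Vert_{2,1} - \nu \Vert \Psi_{J^c} \Vert_{2,1}.
\]
So \eqref{H1} applies and $\Vert \Psi \Vert_F \leq 3\nu\sqrt{s}/\phi^2$. The first bound follows from $\Vert \Delta \Vert_F \leq \sqrt{3/2}\, \Vert \Psi \Vert_F$.

By \eqref{Sub}, we also have $-\delta_j^t A\gamma_j \leq \nu (\vert b_j^* \vert_\star - \vert b_j \vert_\star) \leq \nu (2\vert b_j^* \vert_\star - \vert \delta_j \vert_\star)$. The sum in the last display is non-negative, so $\sum_j \vert \delta_j \vert_\star \leq 4\sum_j \vert b_j^* \vert_\star \leq 4\sqrt{8}\, \tau/\nu$. It follows that $\Vert Z^t\Delta \Vert_F \leq \frac{\nu}{4} \Vert \Delta \Vert_{2,1} \leq \sqrt{12}\,\tau$. With \eqref{VR}, we obtain $\Vert R - S_{ee} \Vert_F \leq (\sqrt{12}+1.2)\tau \leq 5\tau$. \hfill\qedsymbol

\subsubsection*{Proof of Theorem \ref{ThmRate}(iii)}
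Work on the event \eqref{RIP} with $k = \min(p, 1024 s)$. Then $\sigma_X \leq 3/2$ and \eqref{H1} holds with $\phi=1/4$. This is immediate if $k=p$, and otherwise it follows from \eqref{NSP}, since $\Vert \Psi \Vert_{2,1} \leq 4\sqrt{s}\, \Vert \Psi \Vert_F$ on the cone. Moreover $\tau \leq \nu\sqrt{s} \leq 1/50$ for small $a_2$. Apply Theorem \ref{ThmLap} conditionally on $X$, with $\alpha=0.01$, and intersect with $\cG$. We get $\Vert \wh B-B^* \Vert_F + \Vert \wh R-I_q \Vert_F \lesssim \nu\sqrt{s}$. This quantity is small, so the same bound holds for $\Vert \wh\theta-\ts \Vert_F$. \hfill\qedsymbol

\subsection{The lower bound}
\label{SecProLow}

The function $x \mapsto x\ln(\de p/x)$ increases on $(0,p]$. Under \eqref{H2}, we deduce that
\begin{equation}
\label{EpsFacts}
\frac{1}{n} \leq \frac{s\ln(\de p/s)}{n} \leq \eps^2 \leq \min\Big\{ \frac{p}{n},\ a_2^{2/3} \Big\}.
\end{equation}
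For the last bound when $p \leq n$, multiply $\eps^2 \leq p/n$ by the square of $\eps^2 \leq a_2\sqrt{n/p}$.

\subsubsection*{Proof of Theorem \ref{ThmRate}(i)}
Let $\delta \leq \eps$ be such that $\dP(\Vert \wh\theta-\ts \Vert_F \leq \delta) \geq 3/4$ for all $\ts \in \cT_s$. It suffices to show that $\delta \gtrsim \eps$. We only use signals $B^* = b\, e_1^t$ with $b \in \dR^p$, and we write $\dP_b$ for the law of the data.

If $p>n$, then $s_*=s \leq a_2 p$ and the classical minimax argument applies. By Lem. 4.10 of \cite{Mas}, there are $M$ binary vectors with exactly $s$ ones, at mutual Hamming distance larger than $s/2$, with $\ln M \geq s\ln(p/s)/5$. Multiply them by $\sqrt{\ln(p/s)/(20n)}$. The resulting signals are in $\cT_s$, and their Kullback divergences $n\Vert b-b' \Vert^2/2$ are at most $(\ln M)/4$. For small $a_2$, Fano's inequality shows that no test identifies $b$ with average probability above $1/2$. So $2\delta$ is at least the minimal distance between the signals, and $\delta \gtrsim \eps$.

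From now on $p \leq n$. The strategy is the following:
\begin{itemize}[label=$\rightarrow$]
\item (Step 1) Attach to each accurate fit a Spring matrix $L$, and show that its penalty is small.
\item (Step 2) Use convexity to show that one such $L$ is also small on the fits of all the other signals.
\item (Step 3) Build from these fits a direction that is correlated with the noise of the second response.
\item (Step 4) Conclude that $L$ is too weak to remove this noise.
\end{itemize}
Let $m = \lfloor s_*/s \rfloor$, $r = \lfloor p/(ms) \rfloor$ and $w = \sqrt{s\ln(2r)}$. We have $s_*/2 \leq ms \leq s_*$ and $2r \geq \max(2,p/s_*)$, so that
\begin{equation}
\label{Mw}
mw^2/n \geq \eps^2/6 \qquad \text{and} \qquad \delta \leq \eps \leq \sqrt{p/n} \leq 1/m.
\end{equation}
Choose $ms$ disjoint blocks of $r$ predictors, and arrange them in $m$ groups of $s$ blocks. Let $\cB_i$ be the set of the $(2r)^s$ unit vectors having one entry $\pm s^{-1/2}$ in each block of group $i$, and zeros elsewhere. Let $\cB = \cB_1 \cup \ldots \cup \cB_m$.

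\smallskip
\noindent\textit{Step 1.} For $b \in \cB$, let $\cG_b$ be the intersection of $\cG$ with $\{ \Vert \wh\theta-\ts \Vert_F \leq \delta \}$, so that $\dP_b(\cG_b) \geq 0.74$. On this event write $\theta = \wh\theta$. Since $\delta \leq 1/2$, we have $\frac12 I_q \preceq A \preceq \frac32 I_q$ and $\Vert \Delta \Vert_F \leq 4\delta$. By optimality and Lemma \ref{LemSupp}, there is a matrix $L_0$ that supports $P$ at $\theta$ in the sense of that lemma, and such that \eqref{Spring} holds with $L = \wh\eta L_0$. Therefore
\begin{equation}
\label{SmallPen}
u_L(\theta) \leq \tfrac32 \llangle B, \Gamma \rrangle = \tfrac32 \big( \llangle B^*, Z \rrangle + \llangle \Delta, Z \rrangle - \llangle B, S_{xx}\Delta \rrangle \big) \lesssim n^{-1/2} + \delta \lesssim \eps.
\end{equation}

\smallskip
\noindent\textit{Step 2.} Let $\eta_b$ be a median of $\wh\eta$ under $\dP_b(\,\cdot \mid \cG_b)$, and let $b_0 \in \cB$ minimize $\eta_b$. For each $b \in \cB$, fix once and for all a dataset in $\cG_b$ for which $\wh\eta \geq \eta_b$. Denote by $\theta'$, $\eta'$, $L_0'$ and $L' = \eta' L_0'$ the objects of Step 1 for this dataset, and set $h_b = B'e_1$. The vectors $h_b$ are deterministic and satisfy $\Vert h_b-b \Vert \leq 4\delta$.

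Now draw the data under $\dP_{b_0}$. The event $\cG_{b_0} \cap \{ \wh\eta \leq \eta_{b_0} \}$ has probability at least $0.37$, and on it $\wh\eta \leq \eta'$ for every $b$. Using the inequality of Lemma \ref{LemSupp} first at $\theta$ and then at $\theta'$,
\[
u_L(\theta') - u_L(\theta) \leq \wh\eta\, \big( P(\theta')-P(\theta) \big) \leq \wh\eta\, u_{L_0'}(\theta') \leq u_{L'}(\theta').
\]
Since $u_L(\theta') \geq \frac12 h_b^t L h_b$, two applications of \eqref{SmallPen} give
\begin{equation}
\label{SmallL}
h_b^t L h_b \lesssim \eps \quad \text{for all } b \in \cB.
\end{equation}

\smallskip
\noindent\textit{Step 3.} The second column of $Z$ is $z = n^{-1/2} \Vert \bE e_2 \Vert\, g$ with $g \sim \cN(0,I_p)$, and $\Vert \bE e_2 \Vert \geq 1/2$ on $\cG$. Let $b^{(i)}$ maximize $g^t b$ over $\cB_i$, and define $h = m^{-1} \sum_i h_{b^{(i)}}$.

There is an absolute $a>0$ such that, whatever $r \geq 1$, the maximum of $\vert g_j \vert$ over a block exceeds $a\sqrt{\ln(2r)}$ with probability at least $0.99$. By Markov's inequality, this happens in at least half of the blocks with probability at least $0.98$, and then $m^{-1} \sum_i g^t b^{(i)} \geq aw/2$. Moreover,
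\[
\dE \max_{b \in \cB_i} \vert g^t (h_b-b) \vert \leq 4\delta \sqrt{2\ln(2 (2r)^s)} \leq 8\delta w.
\]
So the average over $i$ of these maxima is at most $800\,\delta w$ with probability at least $0.99$, and $800\,\delta \leq a/4$ for small $a_2$. Hence $g^t h \geq aw/4$ with probability at least $0.97$. In particular, there is a dataset in the event of Step 2 for which $h^t z \gtrsim w/\sqrt{n}$.

\smallskip
\noindent\textit{Step 4.} Fix such a dataset. By \eqref{SmallL} and convexity, $h^t L h \lesssim \eps$. The $b^{(i)}$ are orthonormal, so $\Vert h \Vert \leq m^{-1/2} + 4\delta \leq 5m^{-1/2}$ by \eqref{Mw}. Let $x = Be_2$. Since $B^* e_2=0$, we have $\Vert x \Vert \leq 4\delta$, and \eqref{Spring} gives $z = Lx + S_{xx}x$. Thus $x^t L x \leq x^t z \lesssim \delta\sqrt{p/n} \leq \delta/m$. By the Cauchy-Schwarz inequality,
\[
\frac{w}{\sqrt{n}} \lesssim h^t L x + h^t S_{xx} x \lesssim \sqrt{\frac{\eps\delta}{m}} + \frac{\delta}{\sqrt{m}} \leq 2\sqrt{\frac{\eps\delta}{m}}.
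\]
With \eqref{Mw}, this gives $\eps^2 \lesssim \eps\delta$, which concludes the proof. \hfill\qedsymbol

\subsection{The upper bound}
\label{SecProUp}

\subsubsection*{Proof of Theorem \ref{ThmRate}(ii)}
Let $k=p$ if $p \leq a_0 n$, and $k = \lfloor a_0 n/\ln(\de p/s) \rfloor$ otherwise. For $a_2 \leq a_0$, we have $s \leq k \leq p$ and $k\ln(\de p/k) \leq a_0 n$. Denote by $\cG'$ the intersection of $\cG$ with \eqref{RIP}, so that $\dP(\cG') \geq 0.98$.

If $s_* > a_1 p$, then $p/n \leq \eps^2/a_1$, and $k=p$ for small $a_2$. On $\cG'$, the unpenalized estimator satisfies $\Delta = S_{xx}^{-1}Z$ and $R = S_{ee} - Z^t S_{xx}^{-1} Z$. Its error is $\lesssim \sqrt{p/n} \leq \eps/\sqrt{a_1}$, which proves the result.

From now on $s_* \leq a_1 p$, so that $s_* = s\sqrt{\xi n/p}$ and $s \leq p/2$. The definitions of $t$ and $\kappa$ give
\begin{equation}
\label{Tune}
\frac{\kappa}{t} = \frac{8q\ln(\de p/s_*)}{p}, \qquad \kappa s t \leq 8q\xi \qquad \text{and} \qquad \frac{\xi^2}{t^2} = \eps^2 \max\Big( 1, \frac{n}{p} \Big).
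\end{equation}
The last quantity is at most $\max\{ a_2^{2/3}, a_1\ln(\de/a_1) \}$, so it is as small as we wish. In the spirit of the primal-dual witness method \cite{Wai}, we first study an oracle problem. Let $J$ be as in Lemma \ref{LemGauss}, let $\cL_J$ be defined like $\cL$ but with $L_{jj} \leq \kappa$ required only for $j \in J$, and put $P_J = \max_{L \in \cL_J} u_L \geq P_0$. We proceed as follows:
\begin{itemize}[label=$\rightarrow$]
\item (Lemma \ref{LemOra}) Show that the oracle solution is accurate.
\item (Lemma \ref{LemLev}) Show, by rotation invariance, that the dropped constraints are nearly satisfied.
\item (Lemma \ref{LemTrans}) Transfer the bound to the minimizers of $\ell_n+P_0$.
\end{itemize}
Since $\min(t,\kappa) I_p \in \cL$, both problems have minimizers almost surely, by Lemma \ref{LemExist}. Let $\theta$ minimize $\ell_n+P_J$. By Danskin's theorem, there is a matrix $L$ that maximizes $u_L(\theta)$ over $\cL_J$ and satisfies $\nabla\ell_n(\theta) + \nabla u_L(\theta) = 0$. So \eqref{Spring} holds. We set $N = B^t L B = B^t\Gamma$.

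\begin{lem}
\label{LemOra}
On $\cG'$,
\[
\Vert A-I_q \Vert_F + \Vert \bX\Delta \Vert_F + \Vert N \Vert_F \lesssim \eps, \qquad \Vert W \Vert_2 \lesssim 1 \qquad \text{and} \qquad \Vert \Gamma \Vert_F \lesssim \sqrt{p/n}.
\]
\end{lem}
\begin{proof}
The matrix $L$ maximizes $\llangle L, BAB^t \rrangle$ over $\cL_J$, and this program is strictly feasible. Its Karush-Kuhn-Tucker conditions give $BAB^t = G+H-F$, where $G,H,F \succeq 0$, $G$ is diagonal and supported on $J$, $HL=tH$ and $FL=0$. Multiplying by $L$ on both sides, $\Gamma A\Gamma^t = LGL + t^2 H \succeq t^2 H$. Hence $BAB^t \preceq G + t^{-2}\Gamma A\Gamma^t$ and, restricting to $J^c$,
\begin{equation}
\label{Off}
B_{J^c} A B_{J^c}^t \preceq t^{-2}\, \Gamma_{J^c} A\, \Gamma_{J^c}^t.
\end{equation}

We first bound the spectrum of $A$. By \eqref{Spring}, $\Vert WA^{1/2} \Vert_2 \leq 1$. Then \eqref{Off} and $\Gamma = \bX^t W$ give $\Vert \bX B_{J^c} A^{1/2} \Vert_2 \leq \Vert \bX \Vert_2^2/t \leq 1$. Let $\Pi$ be the orthogonal projector on the span of the columns of $X$ indexed by $J$. Since $(I_n-\Pi)\bE = (I_n-\Pi)(W+\bX B_{J^c})$, we get $\Vert (I_n-\Pi)\bE A^{1/2} \Vert_2 \leq 2$. Now $\Vert \Pi\bE \Vert_F \leq 2\Vert Z_J \Vert_F$ and $\Vert S_{ee}-I_q \Vert_F$ are both small, so the singular values of $(I_n-\Pi)\bE$ exceed $1/2$. Thus $A \preceq 16 I_q$. In the other direction, $W^t W \preceq R \preceq S_{yy}$ and $\Vert S_{yy} \Vert_2 \lesssim 1$.

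Let $x = \Vert \bX\Delta \Vert_F$ and $y = \sqrt{\xi}\, \Vert B_{J^c} \Vert_F$. From $\Gamma = Z-\bX^t\bX\Delta$, \eqref{Off} and the bounds on $A$,
\[
\Vert \Gamma \Vert_F \lesssim \sqrt{p/n} + \sqrt{\xi}\, x \qquad \text{and} \qquad y \lesssim \sqrt{\xi}\, \Vert \Gamma \Vert_F/t \lesssim \eps + (\xi/t)\, x.
\]
By \eqref{RIP}, $\Vert \Delta_J \Vert_F \lesssim x+y$. The $J \times J$ block of $L$ has trace at most $\kappa s$, so its $J \times J^c$ block has spectral norm at most $\sqrt{\kappa s t}$. Since $\Gamma=LB$, \eqref{Tune} gives
\[
\Vert \Gamma_J \Vert_F \leq \kappa s \Vert B_J \Vert_F + \sqrt{\kappa s t}\, \Vert B_{J^c} \Vert_F \lesssim \eps(1+x+y) + y.
\]
Splitting $\bX\Delta$ along $\Pi$ and $I_n-\Pi$, we obtain
\[
x \leq 2\Vert Z_J-\Gamma_J \Vert_F + \Vert \bX B_{J^c} \Vert_F \lesssim \eps + (\eps+\xi/t)\, x.
\]
The last term can be absorbed, so $x + y + \Vert \Gamma_J \Vert_F \lesssim \eps$. The bound on $\Gamma$ follows because $\xi\eps^2 \leq p/n$. The bounds on $A$ and $N$ follow from
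\[
R = \bY^t W = S_{ee} - \bE^t\bX\Delta + (B^*)^t\Gamma_J \qquad \text{and} \qquad N = (B^*)^t\Gamma_J + (\bX\Delta)^t W. \qedhere
\]
\end{proof}

Let $Q$ be the orthogonal projector of $\dR^p$ on the range of $\Gamma$, and let
\[
T = \{ j \notin J :\ Q_{jj} > \kappa/t \}.
\]

\begin{lem}
\label{LemLev}
There is an event $\cG'' \subset \cG'$, of probability at least $0.97$, on which $\Vert \Gamma_T \Vert_F \lesssim \eps$.
\end{lem}
\begin{proof}
The function $\ell_n$ is affine on the segment between two minimizers of $\ell_n+P_J$. By \eqref{Breg}, they share the same $\bX B$, so $\Gamma$ is a function of the data. Let $O$ be an orthogonal matrix that fixes $e_j$ for all $j \in J$. Then $O^t \cL_J O = \cL_J$, and replacing $X$ by $XO$ replaces $\Gamma$ by $O^t\Gamma$. As $(XO,Y)$ has the law of $(X,Y)$, the matrices $Q$ and $O^t Q O$ have the same law.

For $j \notin J$, $Q_{jj}$ is therefore distributed as $v^t Q v$, where $v$ is uniform on the unit sphere of $\dR^{J^c}$ and independent of $Q$. For a unit vector $u$, we have $\dP((u^t v)^2 > x) \leq 2\de^{-(p-s)x/2}$ (Lem. 2.2 of \cite{Bal}). Since $Q$ has rank at most $q$ and $s \leq p/2$,
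\[
\dP(Q_{jj} > x) \leq 2q\, \de^{-px/(4q)} \quad \text{for all } x>0.
\]
This gives $\dE\, Q_{jj}^2 \lesssim p^{-2}$ and, by \eqref{Tune}, $\dP(j \in T) \lesssim (s_*/p)^2$. By the Cauchy-Schwarz inequality, $\dE \sum_{j \in T} Q_{jj} \lesssim s_*/p$. So $\sum_{j \in T} Q_{jj} \lesssim s_*/p$ with probability at least $0.99$. Since $\Gamma = Q\Gamma$, on the intersection with $\cG'$ we get
\[
\Vert \Gamma_T \Vert_F^2 \leq \Vert \Gamma \Vert_2^2 \sum_{j \in T} Q_{jj} \lesssim s_*/n \leq \eps^2. \qedhere
\]
\end{proof}

Consider finally the convex set
\[
\cK = \{ \theta' \in \Theta :\ \ell_n(\theta')+P_0(\theta') \leq \ell_n(\theta)+P_J(\theta) \}.
\]
It contains $\theta$, hence also every minimizer of $\ell_n+P_0$. The next lemma therefore completes the proof of the theorem.

\begin{lem}
\label{LemTrans}
On $\cG''$, every $\theta' \in \cK$ satisfies $\Vert \theta'-\ts \Vert_F \lesssim \eps$.
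\end{lem}
\begin{proof}
Define the linear form
\[
\Lambda(\theta') = -\llangle \nabla\ell_n(\theta), \theta' \rrangle = 2\,\tr(A' (B')^t\Gamma) - \tr(A'N).
\]
Since $\Lambda(\theta) = \tr(AN) = P_J(\theta)$, the definition of $\cK$ reads
\begin{equation}
\label{KIneq}
D(\theta',\theta) + P_0(\theta') \leq \Lambda(\theta').
\end{equation}
Let $U = \Gamma (N^+)^{1/2}$. From $\Gamma = LB$ and $N = B^t L B$, we get $UN^{1/2} = \Gamma$ and $UU^t \preceq L$. The range of $U$ lies in that of $\Gamma$, so we also have $UU^t \preceq tQ$. By definition of $T$, it follows that $U_{T^c} U_{T^c}^t \in \cL$. Expanding $\Vert (U_{T^c}^t B' - N^{1/2})(A')^{1/2} \Vert_F^2 \geq 0$, we find
\[
P_0(\theta') \geq \Vert U_{T^c}^t B' (A')^{1/2} \Vert_F^2 \geq \Lambda(\theta') - 2\,\tr(A' (B')^t\Gamma_T).
\]
Combining this with \eqref{KIneq} and using $B_T^*=0$ and $D \geq 0$, we obtain on $\cK$
\begin{equation}
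\label{Two}
D(\theta',\theta) \leq 2\,\tr(A' (\Delta')^t\Gamma_T) \quad \text{and} \quad P_0(\theta') \leq \tr(A'N) + 2\,\tr\big( A' (B'-B)^t \bX^t W \big).
\end{equation}

Suppose first that $\theta' \in \cK$ satisfies $\Vert A'-I_q \Vert_2 \leq 1/2$, and let $d = \Vert A'-A \Vert_F + \Vert \bX(B'-B) \Vert_F$. The spectra of $A$ and $A'$ lie in $[1/2,3/2]$, so $d^2 \lesssim D(\theta',\theta)$ by \eqref{Breg}. Then \eqref{Two} and Lemmas \ref{LemOra} and \ref{LemLev} give
\begin{equation}
\label{Three}
d^2 \lesssim \eps \Vert \Delta' \Vert_F, \qquad P_0(\theta') \lesssim \eps+d \qquad \text{and} \qquad \Vert \bX\Delta' \Vert_F \lesssim \eps+d.
\end{equation}

We claim that $\Vert \Delta' \Vert_F \lesssim \eps+d$. If $k=p$, this follows from \eqref{RIP}. Otherwise $p>a_0 n$, so that $\xi/t \lesssim \eps$ by \eqref{Tune} and $s/k \lesssim \eps^2$ by \eqref{EpsFacts}. Let $v$ be a column of $B'$ and $v^*$ the corresponding column of $B^*$. If $\vert u \vert_\infty \leq \sqrt{\kappa}$ and $\Vert u \Vert \leq \sqrt{t}$, then $uu^t \in \cL$ and $(u^t v)^2 \leq 2P_0(\theta')$. By duality, $v = v_1+v_2$ with
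\[
\sqrt{\kappa}\, \vert v_1 \vert_1 + \sqrt{t}\, \Vert v_2 \Vert \leq \sqrt{2P_0(\theta')}.
\]
Applying \eqref{NSP} to $v_1-v^*$, with $\vert v^* \vert_1 \leq \sqrt{s}$ and $\kappa = 8q\eps/s$,
\[
\Vert v-v^* \Vert \lesssim \Vert \bX(v-v^*) \Vert + \sqrt{\xi}\, \Vert v_2 \Vert + \frac{\vert v_1 \vert_1 + \sqrt{s}}{\sqrt{k}} \lesssim \Vert \bX\Delta' \Vert_F + \sqrt{\eps P_0(\theta')} + \eps.
\]
The claim now follows from \eqref{Three}.

Hence $d^2 \lesssim \eps(\eps+d)$, so $d \lesssim \eps$ and $\Vert \theta'-\ts \Vert_F \lesssim \eps$. For small $a_2$, this shows that no point of $\cK$ has $\Vert A'-I_q \Vert_2 = 1/2$. As $\cK$ is convex and contains $\theta$, all its points satisfy $\Vert A'-I_q \Vert_2 < 1/2$, and the bound holds on the whole of $\cK$.
\end{proof}

\appendix
\section{Some constants}

The constants of Theorem \ref{ThmRate} are chosen in the following order. The absolute constant $a_0$ and the constants that define $\cG$ come from Lemma \ref{LemGauss}. Together with $q$, they determine all the constants hidden in $\lesssim$, none of which depends on $a_1$ or $a_2$. Next, $a_1 \leq 1/2$ is chosen so that the bound $\xi^2/t^2 \leq a_1\ln(\de/a_1)$ is small enough for its two uses in Lemma \ref{LemOra}. Then $a_2 \leq a_0$ is chosen small in terms of $q$ and $a_1$. By \eqref{EpsFacts}, this makes $n^{-1/2}$, $\sqrt{s/n}$, $\eps$ and $\eps/\sqrt{a_1}$ as small as the proofs require. Finally, $K_1$ and $K_2$ are read from Sections \ref{SecProLap} to \ref{SecProUp}.

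\end{document}
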